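\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\bA{\bm{A}} \def\bB{\bm{B}} \def\bE{\bm{E}} \def\bG{\bm{G}}
\def\bH{\bm{H}} \def\bI{\bm{I}} \def\bM{\bm{M}} \def\bX{\bm{X}} \def\bY{\bm{Y}}
\def\ba{\bm{a}} \def\bb{\bm{b}} \def\bc{\bm{c}} \def\bd{\bm{d}} \def\be{\bm{e}}
\def\bg{\bm{g}} \def\bn{\bm{n}} \def\bp{\bm{p}} \def\bu{\bm{u}} \def\bv{\bm{v}}
\def\bx{\bm{x}} \def\by{\bm{y}} \def\bz{\bm{z}}
\def\zero{\bm{0}} \def\one{\bm{1}} \def\eps{\varepsilon}
\def\tmax{t_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reweighting one observation can make the dual lasso flow\\ take doubly exponential time to settle}
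\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langlois and Darbon solve the lasso exactly by integrating the gradient flow of its dual, which has finitely many breakpoints. We study how late the last breakpoint can be. Consider $m\times n$ problems of full row rank, with a positive hyperparameter and the standard initial point, in which all data are integers bounded by a fixed, sufficiently large constant. For the lasso, we prove that the last breakpoint occurs by time $O(m\log m)$. If the weight of a single observation is halved, the worst case becomes $2^{2^{\Theta(n)}}$. The worst-case number of digits needed to tell tight constraints from slack ones at a breakpoint is then $2^{2^{\Theta(n)}}$ as well. The lower bounds use degenerate instances and hold for every smaller positive reduction of the weight. They come from a mechanism by which the flow squares a number exponentially many times. With an indefinite Hessian of rank two, the same mechanism keeps a gradient flow on a polytope far from its limit for a doubly exponential time.
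\end{abstract}

\noindent\textit{Keywords:} Differential inclusions, projected dynamical systems, lasso, quadratic programming, active-set identification, lower bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification: 90C20, 90C60, 34A60, 37N40, 62J07}

\section{Introduction}\label{sec:intro}
Let $\bA$ be a real $m\times n$ matrix, $\bb\in\R^m$, $t>0$ and $\eps\geqslant0$. The lasso problem with one reweighted observation is
\begin{equation}\label{eq:primal}\tag{wLASSO}
\min_{\bx\in\R^n}\Big\{\norm{\bx}_1+\frac{1}{2(t+\eps)}(\bA\bx-\bb)_1^2+\frac1{2t}\sum_{i=2}^m(\bA\bx-\bb)_i^2\Big\}.
\end{equation}
Its dual problem is to minimize
\begin{equation}\label{eq:dual}
f(\bp)=\tfrac12\ip{\bp}{\bH\bp}+\ip{\bb}{\bp},\qquad \bH=t\bI+\eps\be_1\be_1^\top,
\end{equation}
over the polytope $P=\{\bp\in\R^m:\norm{\bA^\top\bp}_\infty\leqslant1\}$. The ordinary lasso is the case $\eps=0$.

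For that case, Langlois and Darbon~\cite{LD} integrate the gradient flow of $f$ on $P$, which they call the slow system. Their algorithm moves from one breakpoint of the trajectory to the next, and at each one it computes the equicorrelation set, that is, the set of tight constraints. Their finite-time theorem~\cite[Theorem~4.2]{LD} states that there is a last breakpoint. We call its time $T$ the \emph{settling time}. The theorem does not bound $T$. In their final section, they propose carrying the method over to other polyhedral problems, including quadratic programs.

We ask how far the finite-time theorem can be made quantitative, for the lasso and beyond it. The Hessian in~\eqref{eq:dual} differs from that of the lasso in one diagonal entry. This change turns out to raise the worst-case settling time from nearly linear to doubly exponential.

\paragraph{Contributions of this paper:} Throughout, $\bA$ has full row rank and the flow starts at $-\bb/\norm{\bA^\top\bb}_\infty$, as suggested in~\cite{LD}. The upper bounds assume that $t>0$ and that all data are integers of absolute value at most $U\geqslant2$.
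\textbf{(i)} For the lasso, $tT\leqslant(m+1)\ln(mU^2)$, with no nondegeneracy assumption (Theorem~\ref{thm:lasso}).
\textbf{(ii)} Our main result is a family of instances of size $O(N)$, with bounded integer entries, on which
\[
T\geqslant 2^{2^N}/\eps\qquad\text{for all } t\in[0,1],\ \eps\in(0,1].
\]
At one of the breakpoints, a constraint has a slack that is positive and at most $10^{-2^{2^N}}$ (Theorem~\ref{thm:lower}).
\textbf{(iii)} Both orders of growth are optimal for the Hessian in~\eqref{eq:dual}, up to a constant factor in the top exponent (Theorem~\ref{thm:upper}).
\textbf{(iv)} With the indefinite Hessian $\mathrm{diag}(1,-1,0,\dots,0)$, a variant of the construction stays at distance at least $1/2$ from its limit until time $2^{2^N}$ (Corollary~\ref{cor:saddle}).

The lower bounds concern the exact Euclidean flow on specially built, degenerate instances. They do not say that~\eqref{eq:primal} is hard to solve. Remark~\ref{rem:scope} describes what they imply for algorithms.

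\paragraph{Related work:} The closest works are~\cite{LD} and its sequel by Langlois, Onwunta and Darbon~\cite{LOD}, which extends the approach to linear and convex quadratic programs. Both use the fact that the speed cannot increase at a breakpoint, and so do we. For $t=\eps=0$, the flow underlies the adaptive inverse scale space method~\cite{BMBO} and is closely related to the gravitational method for linear programming~\cite{CM}. The gravitational method~\cite{MPZ} and the lasso homotopy~\cite{MY} can both take exponentially many steps. Such bounds do not give late breakpoints, and by (i) a lasso instance has none, however many steps it takes. For projected and proximal gradient methods, finite identification of the active set is classical under nondegeneracy~\cite{BM}, and the explicit bounds in~\cite{NSH} depend on the nondegeneracy margin. We know of no earlier doubly exponential lower bound on the identification time of a convex quadratic gradient flow.

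Several ingredients of the construction are borrowed. Iterated folding as a source of exponentially many oscillations underlies the Klee--Minty cube~\cite{KM} and Telgarsky's networks~\cite{Tel}. Fearnley and Savani~\cite{FS} use an exponential clock to make the simplex method iterate a map. The memory driven by our clock is a perturbed sweeping process in the sense of Moreau~\cite{Mor}. Repeated squaring is the idea behind Khachiyan's example of a semidefinite program whose solutions have exponentially many digits; see~\cite{PT}. That example spends one quadratic constraint on each squaring. Here all constraints are linear, the square arises as the area of a short pulse, and the same three coordinates perform $2^N$ squarings. Result (iv) may be compared with the exponential escape times of Du et al.~\cite{Du}, which, unlike ours, hold under random initialization.

\paragraph{Organization of this paper:} Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:dynamics} integrates the flow and proves the upper bounds. Section~\ref{sec:lower} contains the construction and the lower bounds, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:A} states the standard results we use, and Appendix~\ref{app:B} contains one technical proof.

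\section{Setup}\label{sec:setup}
As in~\cite{LD}, we assume $\mathrm{rank}(\bA)=m\leqslant n$ and $\bb\neq\zero$. We write $\norm{\cdot}$ for the Euclidean norm and set $\tmax=\norm{\bA^\top\bb}_\infty$. An instance is \emph{$U$-bounded}, where $U\geqslant2$, if $t\geqslant1$, $\eps\geqslant0$ and the entries of $\bA$ and $\bb$ are all integers of absolute value at most $U$.

\subsection{The slow system}
The polytope $P$ is given by the constraints $\ip{\ba}{\bp}\leqslant1$, where $\ba$ runs over the columns of $\bA$ and their negatives. The \emph{slack} of a constraint is $1-\ip{\ba}{\bp}$. The \emph{active set} $S(\bp)$ consists of the vectors $\ba$ with zero slack. It records the equicorrelation set of~\cite{LD} together with its signs, so there are at most $3^n$ active sets. The normal cone $N_P(\bp)$ is the conical hull of $S(\bp)$. The slow system is
\begin{equation}\label{eq:slow}
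\dot\bp(\tau)\in-\nabla f(\bp(\tau))-N_P(\bp(\tau)),\qquad \bp(0)=-\bb/\tmax .
\end{equation}
It also makes sense for $t=0$. By Theorem~\ref{thm:brezis}, it has a unique solution, whose right derivative is the element of least norm of the right-hand side.

\subsection{Breakpoints and the settling time}
A \emph{breakpoint} is a time $\tau>0$ at which $\bp(\cdot)$ is not real analytic. The settling time $T$ is the supremum of the breakpoints, or $0$ if there are none. When $\eps=0$, the values of $\bp$ at the breakpoints are the iterates of~\cite[Algorithm~1]{LD}, and $T$ is the time at which the last piece in~\cite[Theorem~4.2]{LD} begins.

\section{Dynamics of the slow system with one reweighted observation}\label{sec:dynamics}
In this section $t>0$ and $\eps\geqslant0$, and $\eta=p_1$ denotes the reweighted coordinate.

\subsection{Explicit solution between breakpoints}
\begin{lem}\label{lem:local}
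For every $\tau\geqslant0$, the active set is constant on some open interval with left endpoint $\tau$.
\end{lem}
\begin{proof}
Shift time so that $\tau=0$, and let $\bp_0$ be the current point. Let $\mathcal T$ be the tangent cone of $P$ at $\bp_0$, let $\bg=-\nabla f(\bp_0)$, and set $\bd(\phi)=\mathrm{proj}_{\mathcal T}(\bg-\eps\phi\be_1)$. This function of $\phi\in\R$ is continuous and piecewise affine. Let $\by$ solve
\[
\dot\by=-t\by+\bd(y_1),\qquad\by(0)=\zero.
\]
The coordinate $y_1$ solves an autonomous scalar equation, so it is identically zero or strictly monotone. For small positive times it therefore stays in a set $I$ that is either $\{0\}$ or an open interval on which $\bd$ is affine.

For $\ba\in S(\bp_0)$, the function $\ip{\ba}{\bd(\cdot)}$ is affine and nonpositive on $I$, so it vanishes everywhere or nowhere on $I$. Let $S$ be the set of those $\ba$ for which it vanishes. The formula $\by(\tau)=\int_0^\tau e^{-t(\tau-\tau')}\bd(y_1(\tau'))\,d\tau'$ shows that, for small $\tau>0$, the point $\bp_0+\by(\tau)$ lies in $P$ and has active set $S$. Moreover,
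\[
-\nabla f(\bp_0+\by)-\dot\by=\bg-\eps y_1\be_1-\bd(y_1)\in N_{\mathcal T}(\bd(y_1))=\mathrm{cone}(S).
\]
Thus $\bp_0+\by$ solves the inclusion, and it equals $\bp$ by uniqueness.
\end{proof}

For an active set $S$, let $\bm\Pi_S$ be the orthogonal projector onto $S^\perp$. Let $\bar\bp_S$ minimize $f$ over the affine space $\{\bp:\ip{\ba}{\bp}=1\text{ for }\ba\in S\}$, and let $\bar\eta_S$ be its first coordinate. Set
\[
\bu_S=\bm\Pi_S\be_1,\qquad \rho_S=t+\eps\norm{\bu_S}^2 .
\]
While the active set is $S$, we have $\dot\bp\in S^\perp$ and $\dot\bp+\nabla f(\bp)\in\mathrm{span}(S)$. Hence $\dot\bp=-\bm\Pi_S\nabla f(\bp)$, which gives
\begin{equation}\label{eq:arc}
\dot\bp+t\bp=\bG_S(\eta):=t\bar\bp_S-\eps(\eta-\bar\eta_S)\bu_S,\qquad \dot\eta=-\rho_S(\eta-\bar\eta_S).
\end{equation}

Set $\tau_0=0$. Given $\tau_k<\infty$, let $S_k$ be the active set just after $\tau_k$, and let $\tau_{k+1}\in(\tau_k,\infty]$ be the largest time up to which $\bp$ solves~\eqref{eq:arc} with $S=S_k$. We call the trajectory between $\tau_k$ and $\tau_{k+1}$ the $k$th \emph{arc} and write $\bp_k=\bp(\tau_k)$. The finite times $\tau_1<\tau_2<\cdots$ are consecutive breakpoints. By analyticity, the constraints in $S_k$, and only those, are tight along the whole arc.

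\subsection{A monotone quantity and the number of breakpoints}
Define $\Psi=2tf(\bp)-\norm{\dot\bp}^2$. On an arc with set $S$, the vector $\by=\bp-\bar\bp_S$ lies in $S^\perp$, so $\ip{\bu_S}{\by}=y_1$ and
\[
2tf(\bp)=2tf(\bar\bp_S)+t^2\norm{\by}^2+t\eps y_1^2,\qquad
\norm{\dot\bp}^2=t^2\norm{\by}^2+(2t\eps+\eps^2\norm{\bu_S}^2)y_1^2 .
\]
Therefore $\Psi$ depends only on $S$ and $\eta$:
\begin{equation}\label{eq:psi}
\Psi=\Psi_S(\eta):=2tf(\bar\bp_S)-\eps\rho_S(\eta-\bar\eta_S)^2 .
\end{equation}
By~\eqref{eq:arc}, $\Psi$ is nondecreasing along the arc. It is strictly increasing if $\eps>0$ and $\eta$ is not constant.

\begin{lem}\label{lem:types}
If $\tau_{k+1}<\infty$, then one of the following holds.
\begin{itemize}
\item[(i)] (Collision) At $\tau_{k+1}$ the speed drops, $\Psi$ jumps up, and a constraint outside $S_k$ is tight.
\item[(ii)] (Smooth switch) The velocity is continuous at $\tau_{k+1}$, $\eps>0$, $\eta$ is not constant on the $k$th arc, and $\eta(\tau_{k+1})$ is the only solution of $\bG_{S_k}(\eta)=\bG_{S_{k+1}}(\eta)$.
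\end{itemize}
\end{lem}
\begin{proof}
Let $\bd^-$ and $\bd^+$ be the left and right velocities at $\tau_{k+1}$. Since $N_P$ has a closed graph, $\bd^-$ belongs to the convex set $-\nabla f(\bp_{k+1})-N_P(\bp_{k+1})$, whose element of least norm is $\bd^+$.

If $\bd^+\neq\bd^-$, then $\norm{\bd^+}<\norm{\bd^-}$. The equality $S(\bp_{k+1})=S_k$ would give $\bm\Pi_{S_k}\bd^+=\bd^-$, contradicting this inequality. So (i) holds.

If $\bd^+=\bd^-$, then the affine maps $\bG_{S_k}$ and $\bG_{S_{k+1}}$ agree at $\eta(\tau_{k+1})$. They are not identical, by the maximality of $\tau_{k+1}$. Hence they agree nowhere else, and $\eps>0$. If $\eta$ were constant on the $k$th arc, then $\dot\eta(\tau_{k+1})=0$, and by~\eqref{eq:arc} it would be constant on the next arc too. The equation for $S_k$ would then hold beyond $\tau_{k+1}$, which is impossible. So (ii) holds.
\end{proof}

The point $(\eta,\Psi)$ thus climbs through a finite arrangement of parabolas in the plane. We use this picture to count the arcs.

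\begin{prop}\label{prop:count}
The number $K$ of breakpoints is at most $7\cdot27^n$. If $\eps=0$, then $K<3^n$.
\end{prop}
\begin{proof}
Let $F\leqslant3^n$ be the number of active sets. Call $(\eta,\Psi_S(\eta))$ a \emph{critical point} if, for some $S'$, the number $\eta$ is an isolated solution of $\Psi_S=\Psi_{S'}$ or of $\bG_S=\bG_{S'}$. There are at most $3F^2$ critical points, and none if $\eps=0$.

Call an arc of finite duration \emph{special} if $\eta$ is not constant on it and the closure of its image in the $(\eta,\Psi)$-plane contains a critical point. The function $\Psi$ never decreases, and it increases strictly on special arcs. Each critical point therefore accounts for at most two special arcs, so there are at most $6F^2$ of them.

Define the \emph{level} of $(\eta,\Psi)$ as the number of sets $S$ with $\Psi_S(\eta)\leqslant\Psi$. Along the trajectory it lies between $1$ and $F$. On a non-special arc of finite duration the level is constant, because either $\eta$ is constant or each difference $\Psi_S-\Psi_{S_k}$ vanishes everywhere or nowhere on the closed arc. By Lemma~\ref{lem:types}, such an arc ends in a collision. The collision raises the level, since $S_{k+1}$ is counted after it and not before. So at most $F-1$ such arcs can be consecutive.

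The number of arcs of finite duration is thus at most $6F^2+(6F^2+1)(F-1)\leqslant7F^3$, and at most $F-1$ if $\eps=0$. The next arc lasts forever.
\end{proof}

\subsection{The settling time of the lasso}
When $\eps=0$, the parabolas are horizontal lines at rational heights, and the gaps between them force the flow to settle early.

\begin{thm}\label{thm:lasso}
Every $U$-bounded instance with $\eps=0$ satisfies $tT\leqslant(m+1)\ln(mU^2)$.
\end{thm}
\begin{proof}
Let the columns of $\bB$ form a maximal independent subset of an active set $S$, and set $\bv=t\one+\bB^\top\bb$. Then
\[
2tf(\bar\bp_S)=\norm{t\bar\bp_S+\bb}^2-\norm{\bb}^2=\bv^\top(\bB^\top\bB)^{-1}\bv-\norm{\bb}^2,
\]
where the first term is absent if $S$ is empty. By Hadamard's inequality, this rational number has denominator at most $\Delta=(mU^2)^m$.

We may assume $K\geqslant1$. Every breakpoint is a collision, so $f(\bar\bp_{S_K})>f(\bar\bp_{S_{K-1}})$ by~\eqref{eq:psi}. Also, $f(\bp(\tau))$ decreases to $f(\bar\bp_{S_K})$. On the arc that ends at $T$, we therefore have
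\[
\norm{\dot\bp}^2=2tf(\bp)-2tf(\bar\bp_{S_{K-1}})\geqslant2tf(\bar\bp_{S_K})-2tf(\bar\bp_{S_{K-1}})\geqslant\Delta^{-2}.
\]
On the other hand, the speed decays at rate $t$ on arcs and drops at collisions. Initially it is at most $\norm{t\bp(0)+\bb}\leqslant\sqrt m\,U^2$. Hence $e^{tT}\leqslant\sqrt m\,U^2\Delta$.
\end{proof}

\begin{rem}\label{rem:lassobits}
For these instances, a collision with the constraint $\ba$ takes place at
\[
\bp_{k+1}=\bar\bp_{S_k}+\frac{1-\ip{\ba}{\bar\bp_{S_k}}}{\ip{\ba}{\bp_k-\bar\bp_{S_k}}}\,(\bp_k-\bar\bp_{S_k}).
\]
This map is linear in homogeneous coordinates, so each step adds polynomially many bits. The iterates of~\cite[Algorithm~1]{LD} thus have at most $2^{O(n)}\ln U$ bits.
\end{rem}

\subsection{A doubly exponential upper bound}
Since $\bH-t\bI$ has rank at most one, all the rates $\rho_S$ are rational. The points $\bp_k$ are consequently algebraic, and Liouville's inequality applies to them.

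\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, on every $U$-bounded instance, $T\leqslant U^{2^{Cn}}$ and every nonzero slack at a breakpoint is at least $\exp(-U^{2^{Cn}})$.
\end{thm}
\begin{proof}
Fix $k<K$ and let $S=S_k$. Let $\bE$ be the orthogonal projector onto $\R\bu_S$, and let $q$ be the denominator of $\rho_S$. Integrating~\eqref{eq:arc} gives $\bp(\tau)=\Phi(\bp_k,e^{-(\tau-\tau_k)/q})$ on the $k$th arc, where
\[
\Phi(\bp,\alpha)=\bar\bp_S+\alpha^{qt}(\bI-\bE)(\bp-\bar\bp_S)+\alpha^{q\rho_S}\bE(\bp-\bar\bp_S).
\]
By Lemma~\ref{lem:types}, some rational affine function $\ell$ vanishes at $\bp_{k+1}$ but not on the whole arc. It is either a slack, or $p_1$ minus the solution of $\bG_{S_k}=\bG_{S_{k+1}}$. Hence $\alpha_k=e^{-(\tau_{k+1}-\tau_k)/q}$ is a root of the nonzero polynomial $\ell(\Phi(\bp_k,\cdot))$.

We use the height $\mathrm{ht}$ and the notion of size from Appendix~\ref{app:A}. By Cramer's rule, there is a number $\Lambda=(2n)^{O(1)}\ln U\geqslant2$, independent of $k$, such that $\mathrm{ht}(\bp_0)\leqslant\Lambda$, $q\leqslant q\rho_S\leqslant e^\Lambda$, and the maps $\Phi$, $\ell\circ\Phi$ and the slacks have size at most $e^\Lambda$. Put $B_k=\mathrm{ht}(\bp_k)+\Lambda+1$. By induction, $\bp_k$ has coordinates in $\mathbb Q(\alpha_0,\dots,\alpha_{k-1})$, a field of degree at most $e^{k\Lambda}$. Proposition~\ref{prop:heights}(i) and (ii) give
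\[
\mathrm{ht}(\alpha_k)\leqslant B_k,\qquad B_{k+1}\leqslant B_k+e^\Lambda B_k+\Lambda\leqslant e^{2\Lambda}B_k .
\]
So $B_k\leqslant e^{2(k+1)\Lambda}$. Liouville's inequality now yields
\[
\tau_{k+1}-\tau_k=q\ln(1/\alpha_k)\leqslant e^\Lambda e^{(k+1)\Lambda}B_k\leqslant e^{4(k+1)\Lambda}.
\]
It also shows, for $k\leqslant K$, that a nonzero slack at $\bp_k$ is at least $\exp(-e^{k\Lambda}B_k)$. Both claims follow from $K\leqslant7\cdot27^n$.
\end{proof}

\section{A doubly exponential lower bound}\label{sec:lower}
We first build an auxiliary flow on a general polyhedron. It consists of a clock with $O(N)$ coordinates and a memory with three. In each of $2^N$ rounds, the clock converts a stored number $\xi$ into a pulse whose height and duration are both at most $\xi$. The extra damping of one coordinate leaves behind a positive residue bounded by the area of the pulse, and the clock erases everything else exactly.

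\subsection{The clock and the memory}\label{sec:aux}
Fix $N\geqslant2$. For $s\in[0,9]$, let $r_k=\max(0,s-k)$ for $0\leqslant k\leqslant8$, let $\pi=r_0-r_1=\min(s,1)$, and define
\[
g_0=\pi-2(r_4-r_5),\qquad g_{l+1}=\max(2g_l-\pi,\,-2g_l-\pi),\qquad w=\pi-g_{N+1}.
\]
The function $w$ vanishes outside $(4,5)$. On $[4,5]$ it is a triangle wave that goes from $0$ to $2$ and back $2^N$ times. Let $\varphi_1^0,\dots,\varphi_5^0$ interpolate the following values linearly:
\[
\begin{array}{c|cccccccccc}
s&0&1&2&3&4&5&6&7&8&9\\\hline
\varphi_1^0&0&1&1&1&2&2&1&1&1&1\\
\varphi_2^0&0&1&1&1&0&0&1&1&1&1\\
\varphi_3^0&0&1&-1/10&1&1&1&1&1&1&1\\
\varphi_4^0&0&1&1&1&1&1&1&-1/10&1&1\\
\varphi_5^0&0&1&1&1&1&1&1&1&1&0
\end{array}
\]
The five \emph{signals} are $\varphi_1=\varphi_1^0-w$, $\varphi_2=\varphi_2^0+w$ and $\varphi_j=\varphi_j^0$ for $j\geqslant3$. For each $s\geqslant1$, at most one signal is smaller than $1$.

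The signals are computed from $s$ by a network with $D=N+3$ layers. Layer $1$ contains $r_0,\dots,r_8$. For $1\leqslant l\leqslant N+1$, layer $l+1$ contains $g_l$ and copies of $r_0,\dots,r_8$. Layer $D$ contains the signals, and we call its units the \emph{outputs}. Each unit is the maximum of one or two affine \emph{forms} in the preceding layer, with coefficients in a fixed finite set of rationals. All units vanish at $s=0$ and have absolute value at most $9$.

Let $R$ be a large integer, chosen below independently of $N$. The \emph{clock} $\bz$ has a coordinate $z_0$, which represents $s/R$ and is subject to the \emph{stop} $z_0\leqslant9/R$. For each unit $i$ in layer $l$, it has a coordinate $z_i$, which represents the value of the unit divided by $R^{l+1}$. For each form $\ell$ of this unit, rewritten in the scaled coordinates, we impose $z_i\geqslant\ell(\bz)$. The scaling divides every linear coefficient by $R$. We write $s=Rz_0$, and $h_j$ for $R^{D+1}$ times the $j$th output coordinate.

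The \emph{memory} is a vector $\bx\in\R^3$. We write
\[
\bX=R^{D+2}\bx=(\eta,\zeta,\xi),\qquad\sigma=\zeta+\eta,\qquad\delta=\zeta-\eta,
\]
and impose five groups of constraints:
\begin{equation}\label{eq:groups}
\begin{aligned}
&\text{group 1:}&&\xi-\sigma\leqslant h_1,\quad \sigma\leqslant h_1,\\
&\text{group 2:}&&2(\delta-\xi)\leqslant h_2,\quad\delta\leqslant h_2,\quad\sigma\leqslant h_2,\\
&\text{groups 3, 4, 5:}&&-\xi\leqslant h_3,\quad-\eta\leqslant h_4,\quad\xi-\eta\leqslant h_5 .
\end{aligned}
\end{equation}
In the coordinates $(\bx,\bz)$, each of these reads $\ip{\bv}{\bx}\leqslant z_i/R$, where $i$ is an output and $\norm{\bv}<4$. Within each group, the vectors $\bv$ are linearly independent.

Let $Q$ be the polyhedron of all $\by=(\bx,\bz)$ that satisfy the clock and memory constraints. Let $\bc$ equal $0$ on the memory, $1$ on $z_0$ and $-1$ on every unit. For $\theta\in[0,1]$ and $\kappa\in(0,2]$, the auxiliary system is
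\begin{equation}\label{eq:aux}
\dot\by\in\bc-\theta\by-\kappa y_1\be_1-N_Q(\by),\qquad\by(0)=\zero .
\end{equation}
At almost every time, the normal term is a nonnegative combination of the normals of the tight constraints. We call the coefficients \emph{multipliers}. The next result says that the reaction of the memory can change the pace of the clock but not its path.

\begin{prop}\label{prop:clock}
If $R$ is a sufficiently large absolute constant, then the solution of~\eqref{eq:aux} has the following properties.
\begin{itemize}
\item[(i)] The variable $s$ increases at rate at least $1$ until it reaches $9$, and then stays there.
\item[(ii)] Each clock coordinate equals the scaled value of its unit at $s$. In particular, $h_j=\varphi_j(s)$.
\item[(iii)] We have $\bX=\zero$ while $s\leqslant1$, and $\norm{\bX}\leqslant\sqrt2/10$ at all times. A constraint of group $j$ can be tight only if $\varphi_j(s)<1$.
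\item[(iv)] All slacks are at most $1$ and, at almost every time, all multipliers are at most $2$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Set $\bM=\mathrm{diag}(\theta+\kappa,\theta,\theta)$, and call a solution of $\dot\bY=-\bM\bY$ a \emph{free motion}. The vector $-\dot\bX-\bM\bX$ is normal at $\bX$ to the convex set that~\eqref{eq:groups} defines for the current values of the $h_j$. This gives a comparison principle, which does not rely on Proposition~\ref{prop:clock}:
\begin{equation}\label{eq:compare}
\norm{\bX-\bY}\text{ is nonincreasing as long as the free motion }\bY\text{ satisfies~\eqref{eq:groups}.}
\end{equation}
So the memory moves freely for as long as that motion is feasible, and $\norm{\bX}$ is nonincreasing while all $h_j$ are nonnegative.

\subsection{Each round squares the memory}
Let $s_k=4+k2^{-N}$ for $0\leqslant k\leqslant2^N$. In the round from $s_k$ to $s_{k+1}$, the pair $(h_1,h_2)$ moves from $(2,0)$ to $(0,2)$ at the midpoint and then back, with $h_1+h_2=2$.

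\begin{lem}\label{lem:square}
If $\bX=(0,0,\xi_k)$ at $s=s_k$ and $0<\xi_k\leqslant1/10$, then $\bX=(0,0,\xi_{k+1})$ at $s=s_{k+1}$, where
\[
0<\xi_{k+1}\leqslant\xi_k^2 .
\]
\end{lem}
\begin{proof}
Only groups 1 and 2 can be tight. Let $\mu_1,\dots,\mu_5$ be their multipliers, scaled by $R^{D+2}$ and listed in the order of~\eqref{eq:groups}. Almost everywhere,
\begin{equation}\label{eq:memory}
\begin{aligned}
\dot\xi&=-\theta\xi-\mu_1+2\mu_3,\\
\dot\sigma&=-\theta\sigma-\tfrac\kappa2(\sigma-\delta)+2\mu_1-2\mu_2-2\mu_5,\\
\dot\delta&=-\theta\delta+\tfrac\kappa2(\sigma-\delta)-4\mu_3-2\mu_4 .
\end{aligned}
\end{equation}

\noindent\textbf{Part 1.} We show that $\xi,\sigma,\delta\geqslant0$ throughout the round. Write $a_-=\min(a,0)$ and let $W=\xi_-^2+(\sigma_-^2+\delta_-^2)/2$. By~\eqref{eq:memory},
\[
\tfrac12\dot W=-\theta W-\tfrac\kappa4(\sigma-\delta)(\sigma_--\delta_-)-\mu_1(\xi_--\sigma_-)-2\mu_3(\delta_--\xi_-)-(\mu_2+\mu_5)\sigma_--\mu_4\delta_- .
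\]
Since $h_1,h_2\geqslant0$, we have $\xi\geqslant\sigma$ when $\mu_1>0$ and $\delta\geqslant\xi$ when $\mu_3>0$. For the same reason, the last two terms vanish. So $\dot W\leqslant0$, and $W$ remains zero.

\medskip
\noindent\textbf{Part 2.} We show that $\xi=\sigma=0$ and $0<\delta\leqslant\xi_k^2$ at the midpoint. The equalities follow from Part 1 and $h_1=0$.

By~\eqref{eq:compare}, the memory moves freely, with $\sigma=\delta=0$, until $h_1$ has fallen to $\xi_k$. Let $I$ be the time interval from that moment to the midpoint. Its length is at most $\xi_k$, because $h_1$ falls at rate at least $1$. On $I$ we have $h_2>1$, so $\mu_3=\mu_4=\mu_5=0$ and
\begin{equation}\label{eq:leak}
\dot\delta=-(\theta+\tfrac\kappa2)\delta+\tfrac\kappa2\sigma .
\end{equation}
Thus $\dot\delta\leqslant\sigma\leqslant h_1\leqslant\xi_k$ on $I$, which gives $\delta\leqslant\xi_k^2$.

Suppose $\delta=0$ at the midpoint. Since $\kappa>0$ and $\sigma\geqslant0$, equation~\eqref{eq:leak} forces $\sigma=\delta=0$ on $I$. Then $\mu_2=0$ almost everywhere on $I$, because $h_1>0$ before the midpoint. The equation for $\sigma$ gives $\mu_1=0$. Hence $\dot\xi=-\theta\xi$ on $I$, and $\xi$ cannot reach zero. This is a contradiction.

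\medskip
\noindent\textbf{Part 3.} At $s_{k+1}$ we have $h_2=0$, so $\sigma=\delta=0$ by Part 1. Since $\norm{\bX}^2=\xi^2+(\sigma^2+\delta^2)/2$ is nonincreasing, Part 2 gives $\xi_{k+1}\leqslant\xi_k^2$.

Suppose $\xi_{k+1}=0$. In the last quarter of the round, $h_1\geqslant1$ and so $\dot\xi=-\theta\xi+2\mu_3$. Hence $\xi=0$ and $\mu_3=0$ there. The constraint $2(\delta-\xi)\leqslant h_2$ then gives $\delta<h_2$ before the end of the round, so $\mu_4=0$ there as well. In the third quarter, $\mu_3=\mu_4=0$ because $h_2\geqslant1$. Thus~\eqref{eq:leak} holds on the whole second half, and $\delta$ is still positive at $s_{k+1}$. This is again a contradiction.
\end{proof}

\subsection{From the auxiliary system to the reweighted lasso}
After the last round, the clock starts a race between the tiny coordinate $\xi$ and the faster decaying coordinate $\eta$. The last breakpoint occurs when they meet.

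\begin{thm}\label{thm:lower}
There is an absolute constant $U_0$ with the following property. For every $N\geqslant2$, there are an integer $m\times n$ matrix $\bA$ of rank $m$, with $n\leqslant U_0N$, and an integer vector $\bb$, with all entries at most $U_0$ in absolute value and $\tmax\geqslant2$, such that for all real $t\in[0,\tmax/2]$ and $\eps\in(0,\tmax]$ the solution of~\eqref{eq:slow} satisfies:
\begin{itemize}
\item[(i)] The settling time is finite and $T\geqslant2^{2^N}/\eps$. The active set equals that of the limit point for all $\tau\geqslant T$, and differs from it just before $T$.
\item[(ii)] At some breakpoint, a constraint has slack in $\big(0,10^{-2^{2^N}}\big]$.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{Part 1.} We follow the auxiliary system, using Proposition~\ref{prop:clock}. For $1\leqslant s\leqslant3$, only group 3 acts. It pushes $\xi$ up, and does so only when $\xi\leqslant1/10$. It enforces $\xi\geqslant1/10$ at $s=2$. For $3\leqslant s\leqslant4$, the free motion is feasible. So the hypothesis of Lemma~\ref{lem:square} holds at $s_0=4$, and $2^N$ applications of the lemma give
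\begin{equation}\label{eq:tiny}
\bX=(0,0,\xi),\qquad0<\xi\leqslant10^{-2^{2^N}}\qquad\text{at }s=5.
\end{equation}
This time is a breakpoint, since the unit $r_5$ is zero before it and positive after it. The first constraint of group 2 has slack $2\xi/R^{D+2}$ there.

For $5\leqslant s\leqslant6$, the motion is free. For $6\leqslant s\leqslant8$, only group 4 acts. It pushes $\eta$ up, and enforces $\eta\geqslant1/10$ at $s=7$. Let $\tau'$ be the time at which $s=8$, and let $(\eta',0,\xi')$ be the memory at that time. Since $\theta+\kappa\leqslant3$ and $\dot s\geqslant1$, we have $\eta'\geqslant e^{-3}/10$. The number $\xi'$ still obeys the bounds in~\eqref{eq:tiny}.

From $\tau'$ on, the free motion is feasible as long as $\xi\leqslant\eta$, that is, until the time
\[
\tau^\dagger=\tau'+\frac1\kappa\ln\frac{\eta'}{\xi'}\geqslant\tau'+\frac{(2^{2^N}-1)\ln10-3}{\kappa}\geqslant\tau'+\frac{2^{2^N}}\kappa .
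\]
The clock stops by time $\tau'+1<\tau^\dagger$, and from then on $h_5=0$. No memory constraint is tight between $\tau'$ and $\tau^\dagger$, and group 5 becomes tight at $\tau^\dagger$. Afterwards $\xi=\eta$ decay together at rate $\theta+\kappa/2$. Indeed, this motion solves the memory inclusion with the scaled multiplier $\kappa\eta/2\geqslant0$, and solutions are unique by monotonicity of the normal cone. So $\tau^\dagger$ is the last breakpoint, and from then on the active set is that of the limit point, where $\bX=\zero$.

\medskip
\noindent\textbf{Part 2.} We embed $Q$ in a centrally symmetric polytope. Write its constraints as $\ip{\bn_j}{\by}\leqslant\beta_j$ for $1\leqslant j\leqslant J$, where $J=O(N)$. The numbers $\gamma_j=1-\beta_j-\ip{\bn_j}{\bc}$ lie in a fixed finite set of rationals. Choose an integer $\Gamma\geqslant1$, independent of $N$, with $\Gamma^2\geqslant2\max_j|\gamma_j|$. Append $J$ new coordinates, set $\bb=-(\bc,\Gamma\one)$, and let $\bA$ have the $2J$ columns
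\[
\ba_j=(\bn_j,\ \gamma_j\be_j/\Gamma),\qquad\ba_j'=(\zero,\ \be_j/\Gamma).
\]
The stop and one constraint for each unit form a triangular system in $\bz$, and the vectors $\bv$ of group 2 span $\R^3$. Hence $\bA$ has full row rank.

Let $t\in[0,1/2]$ and $\eps\in(0,1]$. Let $\by$ solve~\eqref{eq:aux} with $\theta=t/(1-t)$ and $\kappa=\eps/(1-t)$, and let $\lambda_j\in[0,2]$ be its multipliers. Define
\[
\bp(\tau)=-\bb+\big(\by((1-t)\tau),\zero\big).
\]
Then $\ip{\ba_j'}{\bp}=1$ and $1-\ip{\ba_j}{\bp}=\beta_j-\ip{\bn_j}{\by}\in[0,1]$. So $\bp(\tau)\in P$, the slacks are preserved, and $\tmax=1$. Since $b_1=0$, we have
\[
-\nabla f(\bp)=(1-t)\,(\bc-\theta\by-\kappa y_1\be_1,\ \Gamma\one),
\]
and consequently
\[
-\nabla f(\bp)-\dot\bp=(1-t)\sum_{j=1}^J\big(\lambda_j\ba_j+(\Gamma^2-\lambda_j\gamma_j)\ba_j'\big)\in N_P(\bp).
\]
Thus $\bp$ is the solution of~\eqref{eq:slow}. Its settling time is $\tau^\dagger/(1-t)\geqslant2^{2^N}/\eps$, and Part 1 gives the remaining claims in (i) and (ii).

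\medskip
\noindent\textbf{Part 3.} The vector $\bb$ is integer, and the entries of $\bA$ lie in a fixed finite set of rationals. Let $q\geqslant2$ be a common denominator of that set. The curve $\bp(q\tau)/q$ solves~\eqref{eq:slow} for the data $(q\bA,\bb,qt,q\eps)$, for which $\tmax=q$. This scaling changes neither the slacks nor the product $\eps T$.
\end{proof}

\begin{cor}\label{cor:tight}
Fix $U\geqslant U_0$, and consider the $U$-bounded instances with $t=\eps=1$ and at most $n$ columns. The largest settling time among them is $2^{2^{\Theta(n)}}$. So is the largest value of $\ln(1/\lambda)$ over the nonzero slacks $\lambda$ at their breakpoints.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} for $N=\lfloor n/U_0\rfloor$.
\end{proof}

\begin{rem}\label{rem:scope}
The settling time is measured in the time of the flow. An algorithm that jumps between breakpoints takes only $2^{O(n)}$ steps when $t>0$, by Proposition~\ref{prop:count}. The cost appears in its precision. To find the exact equicorrelation sets by comparing $|\ip{\ba}{\bp}|$ with $1$ up to a tolerance, it needs doubly exponentially many digits, whereas singly exponentially many suffice for the lasso (Remark~\ref{rem:lassobits}).

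For $t>0$, multiplying the first row of $\bA$ and $\bb$ by $\sqrt{t/(t+\eps)}$ turns~\eqref{eq:primal} into an ordinary lasso, which has a different flow. Since $\eps/t$ may be arbitrarily small in Theorem~\ref{thm:lower}, a preconditioner that only brings the condition number of the Hessian close to $1$ does not rule out the doubly exponential behavior.
\end{rem}

\subsection{Indefinite Hessians}
In Theorem~\ref{thm:lower}, the last breakpoint occurs extremely close to the limit point. One direction of negative curvature makes the delay visible at unit scale.

\begin{cor}\label{cor:saddle}
For every $N\geqslant2$, there are $\bA$ and $\bb$ of size $O(N)$, with entries in a fixed finite set of rationals, such that the solution of~\eqref{eq:slow} for $f(\bp)=\frac12(p_1^2-p_2^2)+\ip{\bb}{\bp}$ satisfies $p_2(\tau)\leqslant1/2$ for all $\tau\leqslant2^{2^N}$, and $p_2(\tau)=1$ for all large $\tau$.
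\end{cor}
\begin{proof}
Take $\theta=0$ and $\kappa=1$. Add a memory coordinate $\omega$, scaled like the others, with free motion $\dot\omega=\omega$, and replace group 5 by $\xi-\omega\leqslant h_5$. While $s\leqslant1$, we still have $\bX=\zero$, now by Gr\"onwall's inequality. Group 5 is slack for $1\leqslant s\leqslant8$, so $\omega=0$ there and the preceding analysis is unchanged up to $s=8$.

For $8\leqslant s\leqslant9$, we have $\dot\xi=-\mu$ and $\dot\omega=\omega+\mu$, where $\mu\geqslant0$ vanishes unless $\xi\geqslant\omega$. Hence $\xi,\omega\geqslant0$ and $\xi'\leqslant\xi+\omega\leqslant\xi'e^{\tau-\tau'}$. In particular $\norm{\bX}\leqslant\sqrt2/10$, so the estimates of Appendix~\ref{app:B} hold until the clock stops. At that moment $h_5=0$, so $\omega\geqslant\xi'/2>0$. From then on the memory moves freely and the clock rests, with the multipliers it had before $\tau^\dagger$ in the previous proof.

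Apply Part 2 of that proof with $t=0$, taking $p_2=\omega/R^{D+2}$ and adding the column $\be_2$. This column stops $p_2$ at $1$, and all slacks of the auxiliary constraints remain at most $1$. Thus $p_2$ reaches $1$ and stays there, while $p_2(\tau)\leqslant10^{-2^{2^N}}e^\tau$ at all times.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
On bounded integer data with $t>0$, the finite-time theorem of~\cite{LD} can be sharpened to a settling time of $O(m\log m)$. This sharpening fails as soon as one diagonal entry of the Hessian is increased: for $\mathrm{diag}(2,1,\dots,1)$ the worst case is $2^{2^{\Theta(n)}}$. The lower bound limits every quantitative extension of the theorem to a class of quadratic programs that contains these examples.

Two questions remain open. First, our upper bound uses the rationality of the decay rates, which can fail for perturbations of rank two. We do not know whether the settling time is at most doubly exponential for every rational positive definite Hessian. Second, the construction uses exact ties among linearly dependent constraints. We do not know whether the lower bound holds for square invertible $\bA$, or how much of it survives a random perturbation of the data.

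\appendix
\section{Mathematical background}\label{app:A}
\begin{thm}[{\cite[Theorems 3.1 and 3.17]{Bre}}]\label{thm:brezis}
Let $Q$ be a nonempty closed convex set, $\bH$ a symmetric matrix, $\bc$ a vector and $\by_0\in Q$. There is a unique locally Lipschitz curve $\by\colon[0,\infty)\to Q$ with $\by(0)=\by_0$ and $\dot\by\in\bc-\bH\by-N_Q(\by)$ almost everywhere. If $\bH$ is positive semidefinite, then the right derivative exists at every time and is the element of least norm of the right-hand side.
\end{thm}

For a vector $\bx$ of algebraic numbers, $\mathrm{ht}(\bx)$ denotes the absolute logarithmic Weil height of the projective point $(1:\bx)$. We say that a polynomial map with rational coefficients has \emph{size} at most $Z$ if multiplying it by some positive integer at most $Z$ gives integer coefficients whose absolute values sum to at most $Z$ in each component.

\begin{prop}\label{prop:heights}
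Let $\bx$ be a vector of algebraic numbers and let $\alpha$ be an algebraic number.
\begin{itemize}
\item[(i)] If $\Phi$ has size at most $Z$, is affine in $\bx$ and has degree at most $d$ in $\alpha$, then $\mathrm{ht}(\Phi(\bx,\alpha))\leqslant\mathrm{ht}(\bx)+d\,\mathrm{ht}(\alpha)+\ln Z$.
\item[(ii)] If $\alpha$ is a root of a nonzero polynomial with coefficient vector $\bx$, then $\mathrm{ht}(\alpha)\leqslant\mathrm{ht}(\bx)+\ln2$.
\item[(iii)] (Liouville's inequality) If $\alpha\neq0$ has degree at most $d$, then $|\alpha|\geqslant\exp(-d\,\mathrm{ht}(\alpha))$.
\end{itemize}
\end{prop}
\begin{proof}
These are standard; see~\cite[Section 1.5]{BG} for the definitions and for (iii). Parts (i) and (ii) follow from the product formula by applying, at each place, the triangle inequality and Cauchy's root bound respectively.
\end{proof}

\section{Proof of Proposition~\ref{prop:clock}}\label{app:B}
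Each layer has at most ten units. We may therefore take $R>90$ so large that the absolute values of the linear coefficients sum to at most $1/10$, both within each form and, for each coordinate, over all the forms that contain it. Let $\tau^*\in(0,\infty]$ be the first time at which $\norm{\bz}_\infty\geqslant1/10$ or $\norm{\bX}\geqslant1/4$. We work on $[0,\tau^*)$ and show at the end that $\tau^*=\infty$. We use repeatedly that a slack has zero derivative at almost every time at which it vanishes.

\medskip
\noindent\textbf{Part 1.} We bound the multipliers of the clock. Fix a time at which $\by$ is differentiable and~\eqref{eq:aux} holds. Let $\nu_0$ be the multiplier of the stop. For a unit $i$, let $\nu_i$ be the sum of the multipliers of its forms, and let $\nu$ be the largest of these sums. Then
\begin{equation}\label{eq:clock}
\dot z_0=1-\nu_0+E_0,\qquad\dot z_i=-1+\nu_i+m_i+E_i,\qquad|E_0|,|E_i|\leqslant(1+\nu)/10 .
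\end{equation}
Here $E_i$ collects the term $-\theta z_i$ and the reaction of the next layer. The term $m_i\geqslant0$ is the reaction of the memory, and it vanishes unless $i$ is an output.

Let $V$ be the largest speed among $z_0$ and the units that are not outputs. Every form changes at rate at most $V/10$. A unit with a tight form has $|\dot z_i|\leqslant V/10$, and a unit with no tight form has $\nu_i=0$. Likewise, $\dot z_0=0$ or $\nu_0=0$. It follows from~\eqref{eq:clock} and $m_i\geqslant0$ that
\[
V\leqslant1+\frac{1+\nu}{10},\qquad\nu\leqslant\frac V{10}+1+\frac{1+\nu}{10}.
\]
Hence $\nu\leqslant2$ and $V\leqslant2$. All the error terms in~\eqref{eq:clock} are then at most $0.3$ in absolute value, and $\nu_0\leqslant1.3$.

\medskip
\noindent\textbf{Part 2.} Away from the stop, $\dot s=R\dot z_0\geqslant0.7R$. This proves (i).

Define the \emph{gap} of a unit as $z_i$ minus the largest of its forms. The gap is nonnegative and initially zero. If $i$ is not an output and its gap is positive, then $\dot z_i\leqslant-0.7$, while its forms change at rate at most $0.2$. The gap thus has negative derivative at almost every time at which it is positive, so it vanishes identically. This proves (ii) for all units except the outputs. For the outputs, feasibility gives $h_j\geqslant\varphi_j(s)$.

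\medskip
\noindent\textbf{Part 3.} While $s\leqslant1$, we have $h_j\geqslant s\geqslant0$ for all $j$. By~\eqref{eq:compare}, $\bX=\zero$ during this period, and no memory constraint is tight for $0<s\leqslant1$. For $s\geqslant1$, the left-hand sides in~\eqref{eq:groups} are smaller than $1$, so group $j$ can be tight only if $\varphi_j(s)<1$. At every positive time, the tight memory constraints therefore belong to a single group.

Let $i$ be the output attached to this group. Let $\bB$ have the vectors $\bv$ of the tight constraints as its columns, and let $\bm\mu$ be their multipliers. Almost everywhere,
\[
\dot\bx=-\bM\bx-\bB\bm\mu,\qquad\bB^\top\dot\bx=(\dot z_i/R)\one,\qquad m_i=\norm{\bm\mu}_1/R .
\]
The matrix $\bB$ has independent columns and belongs to a fixed finite list. Also $\norm{\bM}\leqslant3$ and $\norm{\bx}\leqslant1/R$. Solving for $\bm\mu$ gives $\norm{\bm\mu}_1\leqslant C_1(1+|\dot z_i|)/R$ with an absolute constant $C_1$. Take $R\geqslant3C_1$, so that $\norm{\bm\mu}_1\leqslant(1+|\dot z_i|)/3$.

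If the gap of $i$ is zero, then $|\dot z_i|\leqslant0.2$. If it is positive, then $\nu_i=0$. Since an output has no next layer, we then have
\[
|\dot z_i+1|\leqslant0.1+\frac{1+|\dot z_i|}{3R},
\]
which implies $-2\leqslant\dot z_i\leqslant-0.7$. In both cases $\norm{\bm\mu}_1\leqslant1$. The other outputs feel no reaction from the memory, so they too satisfy $\dot z_i\leqslant-0.7$ when their gap is positive. As in Part 2, the gaps of all outputs vanish. This completes the proof of (ii) and of the bound on the multipliers.

\medskip
\noindent\textbf{Part 4.} By~\eqref{eq:compare}, $\norm{\bX}$ can increase only when $s\in[1,3]$ or $s\in[6,8]$. In each of these periods only one constraint can be tight. It pushes one coordinate up, and only when that coordinate is at most $1/10$, while the other coordinates decay. Each period therefore adds at most $1/100$ to $\norm{\bX}^2$, and $\norm{\bX}\leqslant\sqrt2/10<1/4$. By (ii), $\norm{\bz}_\infty\leqslant9/R<1/10$. Continuity now gives $\tau^*=\infty$, which proves (iii). The same two bounds show that every slack is at most $1$, which completes the proof of (iv). \qed

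\end{document}
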